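# Robust estimation of fully nonparametric transformation models: the limit law of the median estimator and near-minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $\Lambda(Y)=m(X)+\varepsilon$, with $\Lambda$, $m$ and the law of $\varepsilon$ all unknown, each value of the $d$-dimensional covariate yields a kernel estimator of $\Lambda$. Chiappori et al. (2015) and Colling and Van Keilegom (2019) aggregate these local estimators by a mean or a median. The median is preferred in simulations, but $\sqrt n$-normality is known only for a smoothed version of it.

We prove that the median itself is not $\sqrt n$-consistent. For smooth models and a range of bandwidths $h\to0$ that includes the published one, it is asymptotically normal at rate $h\sqrt n$ at each interior point other than the two normalization points. The result allows $\partial m/\partial x_1$ to have nondegenerate zeros, and gives confidence intervals that require no variance estimation. When there are no zeros, a median smoothed at scale $b$ by a regular symmetric distribution is $\sqrt n$-equivalent to the mean if and only if $nh^{d+3}b^2\to\infty$.

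We then determine how much robustness is compatible with the parametric rate. Let the model fail on an unknown set of covariate values of measure $\eta\le\bar\eta<1/2$, and let the conditional distribution function be $s$-Hölder in $x$. If $m$ and the design and error laws are smooth and nondegenerate, the minimax risk for $\Lambda$ lies between $n^{-1/2}+\eta r_n/\log n$ and $n^{-1/2}+\eta r_n$, up to constants, where $r_n=(\log n/n)^{s/(2s+d)}$. The upper bound is attained without knowing $\eta$.

*Keywords:* Kernel smoothing, Least absolute deviation, Minimax rate, Nonparametric transformation, Robustness.

## 1. Introduction

A regression model with an additive and independent error is plausible only on a suitable scale of the response, and this scale is rarely known. Box and Cox (1964) estimated it within a parametric family. Linton et al. (2008) combined a parametric transformation with a nonparametric regression function. Horowitz (1996) and Chen (2002) studied the opposite combination.

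This paper concerns the model

$$\Lambda(Y)=m(X)+\varepsilon,\qquad \Lambda(0)=0,\quad\Lambda(1)=1,\tag{1.1}$$

in which no component is parametric. Here $\Lambda$ is strictly increasing, $X$ takes values in $\mathbb R^d$, and $\varepsilon$ is independent of $X$.

Chiappori et al. (2015) showed that $\Lambda$ can be computed from the derivatives of the conditional distribution function of $Y$ at any $x$ where $m_1(x)=\partial m(x)/\partial x_1$ is nonzero. Kernel smoothing with bandwidth $h$ therefore gives a local estimator $\widehat\lambda(y,x)$ of $\Lambda(y)$ for every such $x$. Colling and Van Keilegom (2019) improved the construction by smoothing the ranks of the responses. Their estimator underlies the parametric estimator of Colling and Van Keilegom (2020) and the specification test of Kloodt et al. (2021). Kloodt (2020) treats a heteroscedastic extension.

The local estimators are integrals of ratios, and some of them are very inaccurate. For this reason their median over $x$ beats their mean in every scenario simulated by Colling and Van Keilegom (2019). The available theory, however, covers the mean and a median smoothed at a scale $b$, with $b$ so large that both have the same $\sqrt n$ limit. Remark 5.2 of that paper leaves the case of small $b$ open. It anticipates a different limit law when $b$ is below the error of the local estimators.

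We settle this question for a fixed $y\notin\{0,1\}$, under the smoothness and bandwidth conditions of Section 4.1.

- The rate itself changes. The median is asymptotically normal at rate $h\sqrt n$ (Theorem 4.1). For $d=1$, the Epanechnikov kernel and bandwidths of order $n^{-1/5}$, this rate is $n^{3/10}$.
- The same limit holds when $m_1$ has nondegenerate zeros in the region of aggregation, which the existing theory excludes. Two quantiles of the local estimators form an asymptotic confidence interval (Corollary 4.1).
- When $m_1$ has no zeros and the smoothing is symmetric, we find the limit for every order of $b$ (Theorem 4.2). The threshold for equivalence with the mean exceeds the error of the local estimators by the factor $h^{-1/2}$.

It is then natural to ask whether any estimator is both $\sqrt n$-consistent and insensitive to a minority of covariate values. We let (1.1) fail on an unknown measurable set of measure $\eta$, and assume that the conditional distribution function is $s$-Hölder in $x$. Under the conditions of Section 5, the minimax rate is $n^{-1/2}+\eta\,n^{-s/(2s+d)}$, up to a logarithmic factor in the second term (Theorem 5.1). The main step is a stability inequality for model (1.1) on arbitrary sets of positive measure. The estimator that attains the upper bound is theoretical, and we give no efficient algorithm for it.

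Several of our tools come from other problems. Giné et al. (2003) used Poissonization for nonlinear integrals of kernel estimators, and Hermite expansions in this role go back to Breuer and Major (1983). Ma and Torquato (2017) observed that thresholding a Gaussian field destroys a zero of its spectrum at the origin. The model of Section 5 is a continuous analogue of the majority rule for invalid instruments (Kang et al., 2016). Its closest minimax relatives are the Gaussian mean-shift models of Carpentier et al. (2021) and Kotekal and Gao (2024). We also use moment matching as in Lepski et al. (1999), minimum distance estimation as in Yatracos (1985), and a stability argument in the spirit of Hyers (1941).

Section 2 explains the mechanism and Section 3 defines the estimators. Section 4 gives their limit laws, and Section 5 gives the minimax result. All proofs are in Section 6.

## 2. Main idea

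This section is heuristic and is not used in the proofs. Put

$$\tau=(nh^{d+2})^{-1/2},\qquad \kappa=h^{d/2},\qquad\text{so that}\quad\tau\kappa=\frac1{h\sqrt n}.$$

The error of $\widehat\lambda(y,x)$ has order $\tau$, because it is dominated by the estimation of a derivative in $x_1$. It is nearly independent across cubes of side $h$. An average over about $h^{-d}$ cubes should thus have order $\tau\kappa$.

The mean does better because the error is locally a derivative, so that its correlation function $\rho$ integrates to zero. The median depends on the signs of the errors. Their correlation function is $(2/\pi)\arcsin\rho$, which has a positive integral, and the cancellation is lost. Smoothing at scale $b\gg\tau$ leaves a cubic term of order $\tau\kappa(\tau/b)^2$. This is $o(n^{-1/2})$ exactly when $b\gg\tau/\sqrt h$.

In Section 5, smoothness makes any departure from the model either visible or smaller than $r_n$. Invisible departures on a set of measure $\eta$ should then cost $\eta r_n$. The difficulty is that the set where the model holds may have no interior, so that the identifying derivatives cannot be estimated within it. We replace them by a bounded number of finite differences.

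## 3. Definitions of the estimators

We recall the construction of Colling and Van Keilegom (2019). Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and put

$$T(y)=\frac{F_Y(y)-F_Y(0)}{F_Y(1)-F_Y(0)},\qquad U=T(Y),\qquad\Gamma=\Lambda\circ T^{-1}.$$

The conditional distribution function of $U$ given $X=x$ is $\varphi(w,x)=F_\varepsilon(\Gamma(w)-m(x))$. Subscripts $u$ and $1$ denote derivatives in $w$ and $x_1$. With $g(w,x)=f_\varepsilon(\Gamma(w)-m(x))$,

$$\varphi_u=\Gamma'g,\qquad\varphi_1=-m_1g.\tag{3.1}$$

Hence $\int_0^u\varphi_u/\varphi_1\,dw=-\Gamma(u)/m_1(x)$, which identifies $\Gamma$ because $\Gamma(1)=1$.

Define $\widehat T$ like $T$, with the empirical distribution function in place of $F_Y$, and let $\widehat U_i=\widehat T(Y_i)$. For a kernel $K$, let $\mathcal K(t)=\int_{-\infty}^tK$, $\mathbf K(x)=\prod_jK(x_j)$ and $\mathbf K_h=h^{-d}\mathbf K(\cdot/h)$. Put

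$$\widehat p(w,x)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{w-\widehat U_i}{h_u}\Big)\mathbf K_h(x-X_i),\qquad\widehat f(x)=\frac1n\sum_{i=1}^n\mathbf K_h(x-X_i),$$

and $\widehat\varphi=\widehat p/\widehat f$. The local estimator is

$$\widehat\lambda(y,x)=\frac{\widehat S(\widehat T(y),x)}{\widehat S(1,x)},\qquad\widehat S(u,x)=\int_0^u\frac{\widehat\varphi_u(w,x)}{\widehat\varphi_1(w,x)}\,dw.$$

It is given an arbitrary value, say zero, wherever this expression is undefined.

Let $v$ be a probability density on $\mathbb R^d$. The mean estimator is $\widehat\Lambda_{LS}(y)=\int v(x)\widehat\lambda(y,x)\,dx$. The median estimator $\widehat\Lambda_{LAD}(y)$ is any median of the distribution function

$$\widehat F_v(q)=\int v(x)1_{\{\widehat\lambda(y,x)\le q\}}\,dx.$$

For a distribution function $L$ and $b>0$, the smoothed median $\widehat\Lambda_{LAD,b}(y)$ is any minimizer in $q$ of

$$\int v(x)\,\ell\Big(\frac{\widehat\lambda(y,x)-q}b\Big)dx,\qquad\ell(t)=t\{2L(t)-1\}.$$

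## 4. Asymptotic results

### 4.1. Notations and assumptions

Fix $y\notin\{0,1\}$ and write $u=T(y)$ and $z=\Lambda(y)$. Let $J$ be a compact interval in the interior of the support of $U$, with $0$, $1$ and $u$ in its interior. Lebesgue measure is denoted by $|\cdot|$, and $\psi=\ell'$.

**(A1)** Model (1.1) holds and $\varepsilon$ has a density $f_\varepsilon$. The support of $Y$ is an interval with $0$, $1$ and $y$ in its interior.

**(A2)** The density $v$ is bounded and has compact support $\chi_0$. On a neighbourhood of $J\times\chi_0$, the functions $\Gamma$, $m$ and $g$ are continuously differentiable, $f_X$ and $p=f_X\varphi$ are $\nu+1$ times continuously differentiable, and $f_X$ and $g$ are positive.

**(A3)** $K$ is a symmetric kernel of order $\nu\ge2$ supported on $[-1,1]$. It is absolutely continuous on $\mathbb R$, and $K'$ has bounded variation.

**(A4)** The bandwidths are nonrandom, tend to zero, and satisfy

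$$h\sqrt n\,(h^\nu+h_u^\nu)\to0,\qquad\frac{\sqrt n\,h^d\min(h,h_u)}{\log^3n}\to\infty,\qquad\sqrt n\,h_u^2\to\infty.$$

**(A5)** For some $C$ and all $t>0$, $|\{x\in\chi_0:|m_1(x)|\le t\}|\le Ct$.

**(A6)** $L$ is the distribution function of a symmetric law and is four times continuously differentiable. Moreover $L'(0)>0$, $L'''(0)\ne0$, $\psi'$ is integrable and $\psi'''$ is bounded.

Condition (A4) is implied by the bandwidth condition of Colling and Van Keilegom (2019). Unlike theirs, it also allows $d=1$, $\nu=2$ and $h\asymp h_u\asymp n^{-1/5}$. Condition (A5) holds if $m_1$ has no zero in $\chi_0$. It also holds if $m$ is twice continuously differentiable and $\nabla m_1\ne0$ at the zeros of $m_1$. The normal and logistic laws satisfy (A6).

Let $\iota_{u,z}=1_{[0,u]}-z1_{[0,1]}$, where $1_{[0,u]}$ means $-1_{[u,0]}$ if $u<0$. With $\mathbf K_1=\partial\mathbf K/\partial x_1$, define

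$$\zeta(x,t)=\frac1{f_X(x)}\int\frac{\iota_{u,z}(w)\Gamma'(w)}{g(w,x)}\{1_{\{t\le w\}}-\varphi(w,x)\}\,dw,$$

$$\sigma^2(x)=f_X(x)\,E[\zeta^2(x,U)\mid X=x]\int\mathbf K_1^2.$$

The function $\zeta(x,\cdot)$ is continuous and nonconstant on $J$, and the conditional law of $U$ charges every subinterval of $J$. Thus $\sigma$ is positive on $\chi_0$. It is also continuous. Finally, put

$$\rho(t)=\frac{\int\mathbf K_1(x)\mathbf K_1(x+t)\,dx}{\int\mathbf K_1^2},\qquad I_K=\int_{\mathbb R^d}\arcsin\rho(t)\,dt,$$

and let $(N_0,N_t)$ be a standard bivariate normal vector with correlation $\rho(t)$.

### 4.2. Main theorems

**Theorem 4.1.** *Assume (A1)–(A5). Then $0<I_K<\infty$ and*

$$h\sqrt n\,\big(\widehat\Lambda_{LAD}(y)-\Lambda(y)\big)\xrightarrow{d}N\left(0,\ \frac{I_K\int v^2}{\big(\int v|m_1|/\sigma\big)^2}\right).$$

*In particular, $\sqrt n\,|\widehat\Lambda_{LAD}(y)-\Lambda(y)|\to\infty$ in probability.*

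**Corollary 4.1.** *Assume (A1)–(A5) and let $0<\alpha<1$. Put $\widehat Q(a)=\inf\{q:\widehat F_v(q)\ge a\}$ and*

$$\delta_n=\Phi^{-1}(1-\alpha/2)\Big(\frac{h^dI_K}{2\pi}\int v^2\Big)^{1/2}.$$

*Then $P\{\widehat Q(\frac12-\delta_n)\le\Lambda(y)<\widehat Q(\frac12+\delta_n)\}\to1-\alpha$.*

For the next theorem, put $\sigma_*=\sigma/|m_1|$. Let $\psi_\beta=\psi(\cdot/\beta)$ for $\beta>0$, and let $\psi_0$ be the sign function.

**Theorem 4.2.** *Assume (A1)–(A4) and (A6). Suppose that $m_1$ has no zero in $\chi_0$ and that $b/\tau\to\beta\in[0,\infty]$.*

*(i) If $\beta<\infty$, then $h\sqrt n(\widehat\Lambda_{LAD,b}(y)-\Lambda(y))\xrightarrow{d}N(0,V_\beta)$, where*

$$V_\beta=\frac{\iint v^2(x)\,E[\psi_\beta(\sigma_*(x)N_0)\psi_\beta(\sigma_*(x)N_t)]\,dt\,dx}{\big(\int v(x)\sigma_*(x)^{-1}E[N_0\psi_\beta(\sigma_*(x)N_0)]\,dx\big)^2}>0.$$

*(ii) If $\beta=\infty$, then $h\sqrt n\,(b/\tau)^2(\widehat\Lambda_{LAD,b}(y)-\widehat\Lambda_{LS}(y))\xrightarrow{d}N(0,V_\infty)$, where*

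$$V_\infty=\frac23\Big(\frac{L'''(0)}{L'(0)}\Big)^2\int\rho^3\int v^2\sigma_*^6>0.$$

**Corollary 4.2.** *Assume (A1)–(A4) and (A6), and suppose that $m_1$ has no zero in $\chi_0$. For any sequence $b>0$, the difference $\widehat\Lambda_{LAD,b}(y)-\widehat\Lambda_{LS}(y)$ is $o_P(n^{-1/2})$ if and only if $nh^{d+3}b^2\to\infty$. It is $O_P(n^{-1/2})$ if and only if $\liminf nh^{d+3}b^2>0$.*

Under the assumptions of Corollary 5.1 of Colling and Van Keilegom (2019), the mean is $\sqrt n$-consistent. The last condition is then necessary and sufficient for $\sqrt n$-consistency of the smoothed median.

***Remark* 4.1.** Replacing $T$ and $\widehat T$ by the identity gives the estimators of Chiappori et al. (2015), which smooth on the scale of $Y$. The results above hold for them too, with (A2) read on that scale. Step 2 in the proof of Proposition 6.1 is then unnecessary.

***Remark* 4.2.** Terms of order $n^{-1/2}$ are smaller than the leading term in Theorem 4.1 only by the factor $h$, and they may dominate in moderate samples. The theorem therefore does not contradict the published simulations with $n=200$. We make no claim about the finite-sample coverage of the interval in Corollary 4.1.

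## 5. Estimation when the model fails on an unknown set

Let $\chi=[0,1]^d$, and let $\|\cdot\|_s$ be the Hölder norm of order $s$. Fix

$$s_0>2+d/2,\qquad0<s\le s_0,\qquad M\ge1,\qquad0<\bar\eta<1/2.$$

For $\eta\le\bar\eta$, let $\mathcal P(\eta)$ be the set of laws on $\chi\times\mathbb R$, with conditional distribution function $F(y|x)$, for which there are $\Lambda$, $m$, $F_\varepsilon$ and a measurable set $B$ satisfying the following conditions.

**(B1)** $\Lambda$ is an increasing bijection of $\mathbb R$ that fixes $0$ and $1$. Moreover $|B|\le\eta$, and $F(y|x)=F_\varepsilon(\Lambda(y)-m(x))$ for all $y$ and all $x\notin B$.

**(B2)** The quantities $\|f_X\|_{s_0}$, $\|m\|_{s_0}$, $\|F_\varepsilon\|_{s_0}$ and $\int|t|\,dF_\varepsilon(t)$ are at most $M$. Also $f_X\ge1/M$ and $m_1\ge1/M$ on $\chi$, and $f_\varepsilon(t)\ge M^{-1}e^{-Mt^2}$ on $\mathbb R$.

**(B3)** $F(y|x)$ is continuous in $y$, and $\sup_y\|F(y|\cdot)\|_s\le M$.

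No differentiability is required of $\Lambda$ and no geometry of $B$. On $B$, the conditional law is restricted only by (B3). Proposition 6.2 shows that $\Lambda$ is identified. For a fixed $R\ge1$, we use the loss

$$\mathcal E(\widehat\Lambda,\Lambda)=\min\Big\{1,\sup_{y:|\Lambda(y)|\le R}|\widehat\Lambda(y)-\Lambda(y)|\Big\}.$$

To define the estimator, let $r_n=(\log n/n)^{s/(2s+d)}$ and $k=\lceil(n/\log n)^{1/(2s+d)}\rceil$. Divide $\chi$ into $k^d$ equal cubes. Let $\mathcal A_1$ consist of the functions $k^d\{k(x-x_I)\}^\alpha1_I(x)$, where $I$ is one of these cubes, $x_I$ is its lower corner, and $\alpha$ is a multi-index with $|\alpha|<s$. Let $\mathcal A_2=\{a:\|a\|_{s_0-2}\le1\}$. For $j=1,2$, put

$$D_j(P,\widetilde P)=\sup_{a\in\mathcal A_j,\ y\le\infty}\big|E_P[a(X)1_{\{Y\le y\}}]-E_{\widetilde P}[a(X)1_{\{Y\le y\}}]\big|.$$

Let $P_n$ be the empirical law and let $C_0$ be the constant in (6.12). Consider the laws $\widetilde P\in\mathcal P(\bar\eta)$, with their representations $(\widetilde\Lambda,\widetilde m,\widetilde F_\varepsilon,\widetilde B)$, such that $D_1(P_n,\widetilde P)\le2C_0r_n$. Choose one that minimizes

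$$D_2(P_n,\widetilde P)+r_n|\widetilde B|$$

to within $1/n$, and set $\widehat\Lambda_{MD}=\widetilde\Lambda$. If there is no such law, take the identity. The choice can be made measurable by restricting it to a countable family in which $(F(\cdot|\cdot),f_X,|B|)$ is uniformly dense.

**Theorem 5.1.** *Let $M$ exceed a constant depending only on $(d,s,s_0)$. There are $c,C>0$ such that, for all $n$ beyond a threshold independent of $\eta$ and all $\eta\in[0,\bar\eta]$,*

$$c\Big(\frac1{\sqrt n}+\frac{\eta\,r_n}{\log n}\Big)\le\inf_{\widehat\Lambda}\sup_{P\in\mathcal P(\eta)}E\,\mathcal E(\widehat\Lambda,\Lambda)\le\sup_{P\in\mathcal P(\eta)}E\,\mathcal E(\widehat\Lambda_{MD},\Lambda)\le C\Big(\frac1{\sqrt n}+\eta\,r_n\Big).$$

The estimator depends on $(s,s_0,M,\bar\eta)$ but not on $\eta$. It is $\sqrt n$-consistent when the model holds everywhere, and consistent when the model fails on a fraction $\bar\eta$ of the covariate space. Up to logarithms, the parametric rate survives exactly as long as $\eta\lesssim n^{-d/(4s+2d)}$. Under unrestricted contamination, the familiar threshold is the smaller quantity $n^{-1/2}$. We do not know the exact power of the logarithm in the minimax rate.

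## 6. Appendix: Proofs of the main results

The letters $c$ and $C$ denote positive constants that may change from line to line. We set $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise.

### 6.1. Approximation of the local estimators

By (A4),

$$\tau\log^3n=o(\kappa),\qquad n^{-1/2}+h^\nu+h_u^\nu=o(\tau\kappa).\tag{6.1}$$

**Proposition 6.1.** *Assume (A1)–(A4). On a suitable probability space there are random fields $G_n$ and numbers $e_n\to0$ with the following properties. With probability tending to one,*

$$\Big||m_1(x)|\frac{\widehat\lambda(y,x)-z}\tau-G_n(x)\Big|\le e_n\kappa+\frac{\tau\log^2n}{|m_1(x)|}\tag{6.2}$$

*for all $x\in\chi_0$ with $|m_1(x)|\ge\tau\log^2n$. Moreover:*

*(G1) $G_n(x)$ is centred, each of its moments is bounded uniformly in $n$ and $x$, and its variance $\sigma_n^2(x)$ tends uniformly to $\sigma^2(x)$. The restrictions of $G_n$ to two sets at sup-distance at least $2h$ are independent.*

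*(G2) If $m_1(x)\ne0$, then $(G_n(x),G_n(x+ht))\xrightarrow{d}\sigma(x)(N_0,N_t)$ for every $t$.*

*(G3) $|EH(G_n(x))-EH(\sigma_n(x)N_0)|\le e_n\kappa$ whenever $H$ has total variation at most one, or satisfies $|H'''|\le1$.*

**Proof.** Write $f=f_X$. Let $\|\cdot\|$ be the supremum norm on a small compact neighbourhood of $J\times\chi_0$.

*Step 1: kernel sums.* Define $\widetilde p$ like $\widehat p$, with $U_i$ in place of $\widehat U_i$. The summands of $\widetilde p$, of $\widehat f$ and of the derivatives used below are products of translated and rescaled functions of bounded variation. They form classes of VC type with fixed characteristics. If such a class is bounded by $A$ and has variances at most $V$, with $1\le A^2/V\le n^C$, then the supremum of a centred sum of $j$ terms has expectation at most

$$C\big(\sqrt{jV\log n}+A\log n\big);\tag{6.3}$$

see Giné and Guillou (2001, Proposition 2.1).

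The expectations of $\widetilde p$ and $\widehat f$ are the convolutions of $p$ and $f$ with the kernels. Their biases, and those of their first derivatives, are thus $O(h^\nu+h_u^\nu)$. With (A4) we obtain

$$\begin{gathered}\|\widetilde p-p\|+\|\widetilde p_1-p_1\|+\|\widehat f-f\|+\|\widehat f_1-f_1\|=O_P(\tau\sqrt{\log n}),\\ \|\widetilde p_u-p_u\|^2=o_P(\tau\kappa),\qquad\|\partial_w\widetilde p_1\|=o_P(1/h).\end{gathered}\tag{6.4}$$

Likewise, the number of $i$ with $|U_i-w|\le2h_u$ and $|X_i-x|_\infty\le h$ is $O_P(nh_uh^d)$, uniformly in $(w,x)$.

*Step 2: ranks.* Write $\widehat U_i=U_i+n^{-1/2}\alpha_n(U_i)$. By Donsker's theorem, $\alpha_n$ is uniformly $O_P(1)$ and asymptotically equicontinuous. Since $n^{-1/2}=o(h_u)$, with probability tending to one only the observations just counted contribute to $\widehat p-\widetilde p$ and its derivatives. As $\mathcal K$ and $K$ are Lipschitz,

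$$\|\widehat p-\widetilde p\|=O_P(n^{-1/2})=o_P(\tau\kappa),\qquad\|\widehat p_u-\widetilde p_u\|^2=O_P(n^{-1}h_u^{-2})=o_P(\tau\kappa).$$

For these observations, $\alpha_n(U_i)=\alpha_n(w)+o_P(1)$ uniformly. Hence

$$\widehat p_1(w,x)=\widetilde p_1\big(w-n^{-1/2}\alpha_n(w),x\big)+o_P(n^{-1/2}h^{-1}).$$

The last bound in (6.4) now gives $\|\widehat p_1-\widetilde p_1\|=o_P(\tau\kappa)$.

*Step 3: expansion.* Let $\Delta_u=\widehat\varphi_u-\varphi_u$ and $\Delta_1=\widehat\varphi_1-\varphi_1$. By Steps 1 and 2, $\|\Delta_1\|=O_P(\tau\sqrt{\log n})$ and $\|\Delta_u\|^2=o_P(\tau\kappa)$. On the set where $|m_1|\ge\tau\log^2n$, the ratio $\Delta_1/m_1$ is uniformly $o_P(1)$. There, by (3.1),

$$-m_1\frac{\widehat\varphi_u}{\widehat\varphi_1}=\frac{\Gamma'+\Delta_u/g}{1-\Delta_1/(m_1g)}=\Gamma'+\frac{\Delta_u}g+\frac{\Gamma'\Delta_1}{m_1g}+O\Big(\|\Delta_u\|^2+\frac{\|\Delta_1\|^2}{m_1^2}\Big).$$

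Integrate from $0$ to $\widehat T(y)=u+O_P(n^{-1/2})$ and from $0$ to $1$, and expand the ratio of the two integrals. This shows that $\widehat\lambda$ is well defined on this set, and that

$$m_1(\widehat\lambda-z)=\int\frac{\iota_{u,z}}g(\Gamma'\Delta_1+m_1\Delta_u)\,dw+o_P(\tau\kappa)+\frac{O_P(\tau^2\log n)}{|m_1|}\tag{6.5}$$

uniformly.

For functions $a(w,x)$ and $a^*(x)$, define

$$\mathcal L_x(a,a^*)=\int\frac{\iota_{u,z}}g\,(\Gamma'\partial_1+m_1\partial_w)\Big[\frac{a-\varphi a^*}f\Big](w,x)\,dw.$$

Then $\mathcal L_x(p,f)=0$. Integration by parts in $w$ gives

$$|\mathcal L_x(a,a^*)|\le C(\|a\|+\|a^*\|+\|\partial_1a\|+\|\partial_1a^*\|).\tag{6.6}$$

We have $\widehat\varphi-\varphi=(\widehat p-\varphi\widehat f)/\widehat f$. Replacing the denominator by $f$ changes the first derivatives by products of two estimation errors, which are $o_P(\tau\kappa)$. The integral in (6.5) is therefore $\mathcal L_x(\widehat p,\widehat f)+o_P(\tau\kappa)$. By (6.6) and Step 2, it is also $\mathcal L_x(\widetilde p,\widehat f)+o_P(\tau\kappa)$.

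*Step 4: Poissonization.* With $W_i=(U_i,X_i)$, we have $\tau^{-1}\mathcal L_x(\widetilde p,\widehat f)=\sum_{i\le n}\gamma_n(x,W_i)$, where

$$\gamma_n(x,W)=\frac1{\sqrt{nh^d}}\Big\{\mathbf K_1\Big(\frac{x-X}h\Big)\zeta_n(x,U)+h\,\mathbf K\Big(\frac{x-X}h\Big)\zeta_n^*(x,U)\Big\}.$$

Here $\zeta_n$ is $\zeta$ with $1_{\{t\le w\}}$ replaced by $\mathcal K((w-t)/h_u)$, so $\zeta_n\to\zeta$ uniformly. The functions $\zeta_n^*$ are uniformly bounded. The bias bound in Step 1 gives $nE\gamma_n=o(\kappa)$.

Extend the sample to an infinite sequence, let $N$ be an independent Poisson variable with mean $n$, and put

$$G_n(x)=\operatorname{sgn}(m_1(x))\Big\{\sum_{i\le N}\gamma_n(x,W_i)-nE\gamma_n(x,W)\Big\}.$$

Condition on $N$ and apply (6.3) and (6.6) to the $|N-n|=O_P(\sqrt n)$ terms added or removed. The expression in braces differs from $\tau^{-1}\mathcal L_x(\widetilde p,\widehat f)$, uniformly in $x$, by

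$$O_P\big(n^{-1/4}\sqrt{\log n}+(nh^d)^{-1/2}\log n\big)+o_P(\kappa)=o_P(\kappa).$$

Together with (6.5), this proves (6.2).

*Step 5: properties of the field.* The variable $G_n(x)$ depends only on the Poisson points with $|X_i-x|_\infty\le h$. This gives the independence in (G1).

Up to sign, the joint cumulants of order $j\ge2$ are $n$ times the mixed moments of the $\gamma_n$, and $nE|\gamma_n|^j\le C_j(nh^d)^{1-j/2}$. A change of variables shows that the variances tend uniformly to $\sigma^2(x)$. It also shows that the covariance at $x$ and $x+ht$ tends to $\sigma^2(x)\rho(t)$ when $m_1(x)\ne0$. This proves (G1) and (G2).

Finally, split $G_n(x)$ into $j$ independent copies of intensity $n/j$. As $j\to\infty$, the sum of their third absolute moments tends to $nE|\gamma_n|^3=O(h\tau)=o(\kappa)$. The Berry–Esseen inequality gives (G3) for functions of bounded variation. Lindeberg's replacement argument gives it for functions with a bounded third derivative. □

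**Lemma 6.1.** *Assume (A1)–(A5). For any measurable $H$,*

$$\operatorname{Var}\int vH(G_n)\le C\kappa^2\sup_xEH^2(G_n(x)).\tag{6.7}$$

*Suppose further that $|H_n(t)|\le C(1+|t|^3)$, and that $H_n(t_n)\to H(t)$ whenever $t_n\to t\ne0$. Let $a_n$ be nonrandom, uniformly bounded functions with $\int_{\chi_0}|a_n|\to0$. Then $Z_n=\int vH_n(G_n-a_n)$ satisfies*

$$\frac{Z_n-EZ_n}\kappa\xrightarrow{d}N\Big(0,\iint v^2(x)\operatorname{Cov}\{H(\sigma(x)N_0),H(\sigma(x)N_t)\}\,dt\,dx\Big).$$

**Proof.** Put $Z_n(x)=H_n(G_n(x)-a_n(x))$. By (G1),

$$\kappa^{-2}\operatorname{Var}Z_n=\int_{|t|_\infty\le2}\int v(x)v(x+ht)\operatorname{Cov}\{Z_n(x),Z_n(x+ht)\}\,dx\,dt.$$

The same formula and the Cauchy–Schwarz inequality give (6.7). The integrand is bounded. For each $t$ it converges in measure, by (G1), (G2), the fact that $m_1\ne0$ almost everywhere, and the continuity of translation in $L^1$. The variance therefore has the stated limit. If this limit is zero, we are done.

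Otherwise, split the integral over cubes of side $2h$. This writes $(Z_n-EZ_n)/\kappa$ as a sum of $O(h^{-d})$ centred variables, with third absolute moments $O(h^{3d/2})$ and a dependency graph of degree at most $3^d$. For a standardized sum of this kind, the Kolmogorov distance to the normal law is at most $C$ times the number of terms times the largest third absolute moment (Chen and Shao, 2004, Theorem 2.7). Here this bound is $O(h^{d/2})$. □

We shall also use the relations

$$\int\rho=0,\qquad\int\rho^j>0\quad(j\ge2).\tag{6.8}$$

The first holds because $\int\mathbf K_1=0$. For the second, $\rho$ is the characteristic function of a bounded density proportional to the squared modulus of the Fourier transform of $\mathbf K_1$. This transform is analytic and not identically zero, so the density is positive almost everywhere. By Fourier inversion, $\int\rho^j$ is $(2\pi)^d$ times its $j$-fold convolution at the origin, which is positive.

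### 6.2. The median and the smoothed median

**Proof of Theorem 4.1 and Corollary 4.1.** The power series of $\arcsin$ has positive and summable coefficients at all odd orders, and $\rho$ has compact support. Hence (6.8) gives $0<I_K<\infty$.

Fix $t\in\mathbb R$ and put

$$M_n(t)=\int v\operatorname{sgn}(\widehat\lambda-z-t\tau\kappa)=1-2\widehat F_v(z+t\tau\kappa).$$

Let $\omega_n(x)=e_n\kappa+\min\{1,\tau\log^2n/|m_1(x)|\}$. By (A5) and (6.1),

$$\int_{\chi_0}\omega_n\le C(e_n\kappa+\tau\log^3n)=o(\kappa),$$

and the set where $|m_1|<\tau\log^2n$ has measure $o(\kappa)$. By (6.2), with probability tending to one,

$$M_n^--o(\kappa)\le M_n(t)\le M_n^++o(\kappa),\qquad M_n^\pm=\int v\operatorname{sgn}(G_n-t\kappa|m_1|\pm\omega_n).$$

Since $E\operatorname{sgn}(\sigma N_0-a)=1-2\Phi(a/\sigma)$, property (G3) gives

$$EM_n^\pm=-t\kappa\sqrt{2/\pi}\int v|m_1|/\sigma+o(\kappa).$$

The nonnegative variable $M_n^+-M_n^-$ is thus $o_P(\kappa)$. Lemma 6.1 and Sheppard's formula $E[\operatorname{sgn}N_0\operatorname{sgn}N_t]=(2/\pi)\arcsin\rho(t)$ now yield

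$$\frac{M_n(t)}\kappa\xrightarrow{d}N\Big(-t\sqrt{\frac2\pi}\int\frac{v|m_1|}\sigma,\ \frac2\pi I_K\int v^2\Big).\tag{6.9}$$

The theorem follows because

$$\{M_n(t)<0\}\subset\{\widehat\Lambda_{LAD}(y)\le z+t\tau\kappa\}\subset\{M_n(t)\le0\}.$$

The event in the corollary is $\{-2\delta_n<M_n(0)\le2\delta_n\}$. By (6.9), its probability tends to $1-\alpha$. □

**Proof of Theorem 4.2.** We divide $G_n$ and $\sigma_n$ by $|m_1|$ and keep their names. Properties (G1)–(G3) and Lemma 6.1 then hold with $\sigma_*$ in place of $\sigma$. Put

$$\xi_n=\frac{\widehat\lambda(y,\cdot)-z}\tau,\qquad\beta_n=\frac b\tau,\qquad\widehat a=\frac{\widehat\Lambda_{LAD,b}(y)-z}\tau,\qquad\bar a=\frac{\widehat\Lambda_{LS}(y)-z}\tau.$$

By (6.2), $\sup_{\chi_0}|\xi_n-G_n|=o_P(\kappa)$. Lemma 6.1 with $H(t)=t$, together with $\int\rho=0$, gives $\bar a=o_P(\kappa)$.

The minimizer satisfies $\int v\psi((\xi_n-\widehat a)/\beta_n)=0$. Since $\ell$ is even and Lipschitz, comparing the criterion at $\widehat a$ and at $0$ also gives

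$$\ell(\widehat a/\beta_n)\le\frac C{\beta_n}\int v|\xi_n|=O_P(1/\beta_n).\tag{6.10}$$

*Case (i).* As $\ell(t)\ge c(|t|-1)$, (6.10) shows that $\widehat a=O_P(1)$. Let $H_n=\psi(\cdot/\beta_n)$ and

$$\Psi_n(a)=\int vH_n(\xi_n-a),\qquad\mu_n(a)=\int v\,EH_n(\sigma_nN_0-a),\qquad W_n(a)=\int vH_n(G_n-a)-\mu_n(a).$$

We claim that

$$\sup_{a\in\mathbb R}\frac{|\Psi_n(a)-\mu_n(a)-W_n(0)|}{\kappa+|a|}=o_P(1).\tag{6.11}$$

The numerator is linear in $\psi$, which is a difference of two bounded nondecreasing functions. In proving (6.11) we may therefore take $H_n$ nondecreasing.

The functions $\mu_n$ are uniformly Lipschitz, being Gaussian convolutions of bounded functions. By (G3) and (6.7), $EW_n(a)=o(\kappa)$ and $EW_n^2(a)\le C\kappa^2$, uniformly in $a$. For fixed $t$, the variable $H_n(G_n(x)-t\kappa)-H_n(G_n(x))$ is bounded, has constant sign and has mean $O(\kappa)$. Its second moment is thus $O(\kappa)$, and (6.7) gives $W_n(t\kappa)-W_n(0)=o_P(\kappa)$.

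Fix $\theta\in(0,1)$ and let $a_j=j\theta\kappa$ for $j\in\mathbb Z$. For $j\ne0$, the probability that $|W_n(a_j)-W_n(0)|>\theta|a_j|$ tends to zero and is at most $C/(\theta^4j^2)$. The sum of these probabilities therefore tends to zero. When $\sup|\xi_n-G_n|\le\theta\kappa$, monotonicity places $\Psi_n(a)$ between the values of $\mu_n+W_n$ at two grid points within $2\theta\kappa$ of $a$. So the supremum in (6.11) is at most $C\theta$ with probability tending to one. This proves the claim.

We return to the original $\psi$. It is odd and positive on $(0,\infty)$. It also tends to one at infinity, since $tL'(t)$ has a limit and $L'$ is integrable. Hence $\mu_n(0)=0$, and $\mu_n$ and $\mu_n'$ converge locally uniformly to $\mu$ and $\mu'$, where

$$\mu(a)=\int v\int_0^\infty\psi_\beta(t)\,\frac1{\sigma_*}\Big\{\Phi'\Big(\frac{t+a}{\sigma_*}\Big)-\Phi'\Big(\frac{t-a}{\sigma_*}\Big)\Big\}\,dt\,dx.$$

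This function has the sign of $-a$, and $\mu'(0)=-\int v\sigma_*^{-1}E[N_0\psi_\beta(\sigma_*N_0)]<0$. On each compact set we thus have $|\mu_n(a)|\ge c|a|$ for large $n$. Since $\Psi_n(\widehat a)=0$, (6.11) gives first $\widehat a=O_P(\kappa)$ and then

$$\widehat a=-W_n(0)/\mu'(0)+o_P(\kappa).$$

Lemma 6.1 gives the limit law.

To see that $V_\beta>0$, let $c_j(x)$ be the coefficients of $\psi_\beta(\sigma_*(x)\,\cdot)$ in the orthonormal Hermite basis. The inner integral in the numerator is $\sum_{j\text{ odd}}c_j^2(x)\int\rho^j$. A bounded nonzero odd function is not linear, so this sum is positive by (6.8).

*Case (ii).* Now (6.10) gives $\widehat a=o_P(\beta_n)$. Let

$$H_n(t)=\beta_n^3\{\psi(t/\beta_n)-\psi'(0)t/\beta_n\}.$$

This function is odd, with $|H_n'''|\le C$ and $|H_n'(t)|\le Ct^2$. It converges locally uniformly to $\psi'''(0)t^3/6$. By (G3), $Z_n=\int vH_n(G_n)$ has mean $o(\kappa)$. Since $E[N_0^3N_t^3]=9\rho(t)+6\rho^3(t)$, Lemma 6.1 and (6.8) give

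$$Z_n/\kappa\xrightarrow{d}N\Big(0,\ \tfrac16\psi'''(0)^2\int\rho^3\int v^2\sigma_*^6\Big).$$

As $\int vG_n^2=O_P(1)$, the estimating equation becomes

$$\psi'(0)\beta_n^2(\widehat a-\bar a)=\int vH_n(\xi_n-\widehat a)=Z_n+O_P(1+\widehat a^{\,2})\{|\widehat a|+o_P(\kappa)\}.$$

Divide by $\beta_n^2$, and use $(1+\widehat a^{\,2})/\beta_n^2=o_P(1)$ and $\bar a=o_P(\kappa)$. This gives $\widehat a=o_P(\kappa)$. The right-hand side above is therefore $Z_n+o_P(\kappa)$. It remains to note that $\psi'(0)=4L'(0)$ and $\psi'''(0)=8L'''(0)$. □

**Proof of Corollary 4.2.** We have $nh^{d+3}b^2=h\beta_n^2$. It suffices to consider subsequences along which $\beta_n$ converges in $[0,\infty]$. If the limit is finite, then $h\beta_n^2\to0$. By Theorem 4.2(i) and $\bar a=o_P(\kappa)$, the difference multiplied by $\sqrt n$ then diverges in probability. If the limit is infinite, the difference multiplied by $\sqrt n\,h\beta_n^2$ has a nondegenerate normal limit. Both assertions follow. □

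### 6.3. The minimax theorem

**Proposition 6.2.** *Let $P,\widetilde P\in\mathcal P(\bar\eta)$, and put*

$$\delta=\sup_{y,x}|\widetilde F(y|x)-F(y|x)|+\sup_x|\widetilde f_X(x)-f_X(x)|.$$

*There are $\delta_0,C>0$, depending only on $(d,s_0,M,\bar\eta,R)$, such that $\delta\le\delta_0$ implies*

$$\sup_{y:|\Lambda(y)|\le R}|\widetilde\Lambda(y)-\Lambda(y)|\le C\big\{D_2(P,\widetilde P)+(|B|+|\widetilde B|)\,\delta\big\}.$$

**Proof.** Let $\Theta=\widetilde\Lambda\circ\Lambda^{-1}$, $H=\widetilde F_\varepsilon^{-1}\circ F_\varepsilon$ and $\chi'=\chi\setminus(B\cup\widetilde B)$. For every $x\in\chi$, define

$$e(z,x)=\Theta(z)-\widetilde m(x)-H(z-m(x)).$$

Put $\Delta(z,x)=\widetilde F(y|x)-F(y|x)$, where $y=\Lambda^{-1}(z)$. Finally, let

$$c_0=(1/2-\bar\eta)/M,\qquad j=\lceil2M/c_0\rceil,\qquad R_1=R+6Mj.$$

*Step 1: the set where both models hold.* Let $|z|\le R_1$. By (B2), $F_\varepsilon(z-m(x))$ is bounded away from $0$ and $1$. If $\delta_0$ is small, the same holds for $\widetilde F_\varepsilon(\Theta(z)-\widetilde m(x))$ when $x\in\chi'$. The moment bound in (B2) then gives $|\Theta(z)|\le C$.

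Consequently, for every $x\in\chi$, both of these probabilities lie in a fixed compact subinterval of $(0,1)$. On this interval $\widetilde F_\varepsilon^{-1}$ has a bounded Hölder norm of order $s_0$. The function

$$\omega(z,x)=\int_0^1(\widetilde F_\varepsilon^{-1})'\big(t\widetilde F_\varepsilon(\Theta(z)-\widetilde m(x))+(1-t)F_\varepsilon(z-m(x))\big)\,dt$$

thus satisfies $\|\omega(z,\cdot)\|_{s_0-1}\le C$. On $[-R_1,R_1]\times\chi'$ we have $e=\omega\Delta$, and so $|e|\le C\delta$ there.

*Step 2: extension to all covariate values.* We show that $|e(a,x)-e(0,x)|\le C\delta$ for all $|a|\le R$ and all $x\in\chi$.

Let $A$ be the image under $m$ of a compact subset of $\chi'$ of measure at least $1/2-\bar\eta$. By Fubini's theorem and $m_1\ge1/M$, we have $|A|\ge c_0$. Let $l=\max A-\min A\in[c_0,2M]$.

For nonempty compact subsets of a circle of total measure one, the measure of the sum is at least the smaller of one and the sum of the measures. This is Raikov's inequality; see Kneser (1956). Hence the $j$-fold sum of $A-\min A$ has full measure in $\mathbb R/l\mathbb Z$. Being compact, it is the whole circle. Every $t\in[-2M,2M]$ is thus a sum of $j$ elements of $A-\min A$ and at most $2j$ copies of $\pm l$. In particular, $t$ is a sum of at most $3j$ elements of $A-A$, and the partial sums are bounded by $6Mj$.

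Put $\Theta_a(z)=\Theta(z+a)-\Theta(z)$ and $H_a(z)=H(z+a)-H(z)$. By Step 1,

$$|\Theta_a(z)-H_a(z-\theta)|\le C\delta\qquad(\theta\in A,\ |z|\le6Mj).$$

For $\theta,\theta'\in A$, both $\Theta_a(z+\theta-\theta')$ and $\Theta_a(z)$ are therefore within $C\delta$ of $H_a(z-\theta')$, provided that their arguments are in this range. After at most $3j$ such steps, we obtain $|\Theta_a(t)-\Theta_a(0)|\le C\delta$ for all $|t|\le2M$.

Now take any $x\in\chi$ and any $\theta\in A$, and let $t=\theta-m(x)$. Then

$$|e(a,x)-e(0,x)|=|\Theta_a(0)-H_a(t-\theta)|\le|\Theta_a(0)-\Theta_a(t)|+C\delta\le C\delta.$$

*Step 3: an exact linear identity.* Let $v_0$ be a smooth probability density with compact support in the interior of $\chi$, and let $v_1=\partial_1(v_0/m_1)$. Then $\|v_1\|_{s_0-2}\le C$ and $\int v_1=0$. For $|z|\le R$, define the linear functional

$$\mathcal Me=\int v_0(x)\{e(z,x)-ze(1,x)-(1-z)e(0,x)\}\,dx-\iint\iota_{z,z}(t)v_1(x)e(t,x)\,dx\,dt.$$

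It vanishes on functions of $x$ alone, since $\int\iota_{z,z}=0$. It vanishes on $H(t-m(x))$, because both terms then equal $\iint\iota_{z,z}(t)v_0(x)H'(t-m(x))\,dx\,dt$; for the second term, integrate by parts in $x_1$. On $\Theta$ it takes the value $\Theta(z)-z$. Hence $\Theta(z)-z=\mathcal Me$.

By Steps 1 and 2, the function $e(t,x)-e(0,x)1_{B\cup\widetilde B}(x)-(\omega\Delta)(t,x)$ is zero on $\chi'$ and $O(\delta)$ elsewhere. Thus

$$|\Theta(z)-z|\le|\mathcal M(\omega\Delta)|+C(|B|+|\widetilde B|)\delta.$$

The first term is at most $C\sup|\int a(x)\Delta(t,x)\,dx|$, where the supremum is over $|t|\le R$ and $a\in\mathcal A_2$. With $y=\Lambda^{-1}(t)$,

$$a\Delta=\frac a{\widetilde f_X}\{\widetilde F(y|\cdot)\widetilde f_X-F(y|\cdot)f_X\}+\frac{aF(y|\cdot)}{\widetilde f_X}(f_X-\widetilde f_X).$$

In the last term, replace $F(y|x)$ by $F_\varepsilon(t-m(x))$. This changes the integral by at most $C|B|\delta$. Both multipliers now have bounded Hölder norms of order $s_0-2$, so both integrals are at most $CD_2(P,\widetilde P)$. □

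**Proof of Theorem 5.1.** *Upper bound.* There are constants $C_0$ and $C$ such that, for all $P\in\mathcal P(\bar\eta)$,

$$P\{D_1(P_n,P)>C_0r_n\}\le1/n,\qquad ED_2(P_n,P)\le Cn^{-1/2}.\tag{6.12}$$

For the first bound, note that $\mathcal A_1$ has $O(k^d)$ members, with values in $[0,k^d]$ and second moments $O(k^d)$. Cover the indicators $1_{\{Y\le y\}}$ by $O(n)$ brackets of probability at most $1/n$. Then apply Bernstein's inequality and a union bound, using $k^d\log n/n\asymp r_n^2$.

For the second bound, the relevant class has bracketing entropy $O(t^{-d/(s_0-2)})$ at scale $t$, and this exponent is less than two in absolute value. The bracketing maximal inequality therefore applies; see van der Vaart and Wellner (1996, Corollary 2.7.2 and Theorem 2.14.2).

On the event $D_1(P_n,P)\le C_0r_n$, the true law is a candidate. The selected law $\widetilde P$ then satisfies

$$D_1(P,\widetilde P)\le3C_0r_n,\qquad D_2(P,\widetilde P)+r_n|\widetilde B|\le2D_2(P_n,P)+\eta r_n+1/n.$$

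For each $y\le\infty$, the function $\widetilde F(y|\cdot)\widetilde f_X-F(y|\cdot)f_X$ has a bounded Hölder norm of order $s$. On each cube it is within $Ck^{-s}\le Cr_n$ of a polynomial of degree less than $s$. Its integrals against $\mathcal A_1$ are $O(r_n)$, so equivalence of norms on polynomials shows that it is uniformly $O(r_n)$. Hence $\delta\le Cr_n$. Proposition 6.2 and (6.12) give the upper bound.

*Lower bound.* Let $X$ be uniform, $m(x)=x_1$ and $F_\varepsilon$ logistic. Let $g_0$ be a smooth function with compact support in $(0,1)$ and $g_0(1/2)=1$. For small $a\ge0$, put $\Lambda_a(y)=y+ag_0(y)$ and $F_a(y|x)=F_\varepsilon(\Lambda_a(y)-x_1)$. For $a>0$ and a function $\vartheta$ on $\chi$, let $P_\vartheta$ have conditional distribution function

$$F_0(y|x)+\vartheta(x)\,\frac{F_a(y|x)-F_0(y|x)}a.$$

Its density with respect to $P_0$ is $1+\vartheta(x)S(x,y)$, where $E_{P_0}[S\mid X]=0$ and $|S|\le C$ uniformly in $a$. If $\|\vartheta\|_s$ is below a small constant, this density is at least $1/2$ and (B2)–(B3) hold. Condition (B1) holds with $\Lambda_0$ and $B=\{\vartheta\ne0\}$, or with $\Lambda_a$ and $B=\{\vartheta\ne a\}$, provided that this set has measure at most $\eta$.

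The laws with $\vartheta\equiv0$ and $\vartheta\equiv a$ are at $\chi^2$-distance $O(a^2)$. Taking $a=cn^{-1/2}$ gives the term $n^{-1/2}$ by Le Cam's two-point argument.

For the other term, suppose that $\eta>0$, and put

$$q=\lceil4\log n\rceil,\qquad A=c_1k^{-s},\qquad a=2^{-d-3}\eta A/q,$$

where $c_1$ is small. By Bernstein's inequality for polynomials, every polynomial $Q$ of degree at most $q$ satisfies

$$|Q(a)-Q(0)|\le\frac{2aq}A\sup_{[-A,A]}|Q|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\mu$ on $[-A,A]$, of total variation at most $2aq/A$, with $\int Q\,d\mu=Q(a)-Q(0)$ for all such $Q$. Its positive and negative parts have the same mass $\mu_*\le2^{-d-3}\eta$. The probability measures

$$\pi_0=\frac{\delta_0+\mu_+}{1+\mu_*},\qquad\pi_1=\frac{\delta_a+\mu_-}{1+\mu_*},$$

where $\delta_0$ and $\delta_a$ are point masses, have equal moments up to order $q$.

Let $\omega_j(x)=\omega_0(kx-j)$, $j\in\{0,\dots,k\}^d$, be a smooth partition of unity on $\chi$, where $\omega_0\ge0$ is supported in $(-1,1)^d$. Put $\vartheta=\sum_j\theta_j\omega_j$, with the $\theta_j$ drawn independently, either all from $\pi_0$ or all from $\pi_1$. Then $\|\vartheta\|_s\le Cc_1$.

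At each $x$, at most $2^d$ of the $\omega_j$ are nonzero. Hence $E|\{\vartheta\ne0\}|\le\eta/8$ under $\pi_0$, and $E|\{\vartheta\ne a\}|\le\eta/8$ under $\pi_1$. With prior probability at least $7/8$, the law $P_\vartheta$ therefore belongs to $\mathcal P(\eta)$, with transformation $\Lambda_0$ or $\Lambda_a$ respectively.

To compare the two mixtures, change the prior of one $\theta_j$ at a time, conditionally on the others. Let $P'$ be the law with $\theta_j=0$. The density with respect to $P'$ is $1+\theta_jV$, where $E_{P'}V=0$ and $\gamma=E_{P'}V^2\le Ck^{-d}$. For small $c_1$ we have $n\gamma A^2\le Cc_1^2\log n\le q/e^2$. The squared $L^2((P')^{\otimes n})$ distance between the two mixture densities is thus

$$\sum_{i>q}\binom ni\gamma^i\Big(\int\theta^i\,d(\pi_0-\pi_1)\Big)^2\le4\sum_{i>q}\Big(\frac{en\gamma A^2}i\Big)^i\le4n^{-4}.$$

There are $(k+1)^d=O(n)$ coordinates, so the full mixtures are at total variation distance $O(1/n)$.

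The values $\Lambda_0(1/2)$ and $\Lambda_a(1/2)$ differ by $a$. For large $n$, any estimator therefore errs by at least $a/2$, with probability at least $1/4$, under some law in $\mathcal P(\eta)$. Since $a\ge c\eta r_n/\log n$, the proof is complete. □
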